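# Distortion in Linear Social Choice with Inexact Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear social choice, voters and candidates are points of the simplex in $\mathbb R^d$, voters lie in the convex hull of the candidates, and utilities are inner products. Ge, Kehne, and Vorobeychik showed that a deterministic rule that sees the rankings and the exact candidate embeddings can attain distortion polynomial in $d$, for any numbers of voters and candidates. Embeddings, however, are usually estimated.

We determine, up to a factor $O(\log\log d)$, how much error a polynomial guarantee can withstand. Suppose each candidate's embedding is known within total variation distance $\eta$. For $\eta\le d^{-1/3}/14$, a deterministic rule attains distortion $O(d^6)$. For $\eta\ge 42\,d^{-1/3}\log\log d$, no deterministic rule has polynomial distortion. For $\eta\ge 14\,d^{-1/3}\log d$, every deterministic rule has distortion $2^{\Omega(\eta^2d)}$, and for $\eta\le 1/4$ this exponent is tight up to a factor $O(\log(1/\eta))$. A logarithmic increase in a vanishing error thus raises the optimal distortion from polynomial to $2^{\Omega(d^{1/3})}$.

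## 1 Introduction

A ranking says which candidates a voter prefers, but not by how much. A rule that aggregates rankings may therefore miss the candidate of highest social welfare, and its *distortion* is the worst-case factor by which it falls short (Procaccia and Rosenschein 2006). For unit-sum utilities over $m$ candidates, the best deterministic distortion is $\Theta(m^2)$ (Caragiannis et al. 2017). This is of little use when the candidates are, say, the possible outputs of a language model.

Such candidates come with feature vectors. Ge, Kehne, and Vorobeychik (2025), henceforth GKV, showed that when utilities are linear in $d$ nonnegative, normalized features, $d$ can take the place of $m$. Their *maximum coordinate plurality* (MCP) rule shortlists one candidate maximizing each feature and holds a plurality vote on the shortlist. Its distortion is $O(d^3)$, against a lower bound of $\Omega(d^2)$.

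This guarantee requires the rule to see exactly the features that voters respond to. A learned embedding only approximates them, and GKV name robustness to learning errors as a direction for future work. One might hope that as long as the error is small, some deterministic rule retains a polynomial guarantee. We show that this is false even for errors that tend to zero, and we locate the point of failure.

**Summary of contributions.** We keep the $\ell^1$-normalized model of GKV, including exactly linear utilities and arbitrary tie-breaking. The only change is that the rule receives an estimate of each candidate's vector, with worst-case total variation error at most a known $\eta$. Table 1 collects our bounds. Logarithms are base 2, and constants are not optimized.

Our main result is a lower bound against all deterministic rules (Theorem 1 and Corollary 1). Distortion becomes superpolynomial at an error of order $d^{-1/3}\log\log d$, and is $2^{\Omega(\eta^2d)}$ from order $d^{-1/3}\log d$ onward. In particular, any fixed positive error forces distortion exponential in $d$. GKV's randomized pure stable lottery rule ignores embeddings and has distortion $O(d)$, so small errors create an exponential gap between deterministic and randomized rules.

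Two upper bounds show that the construction is nearly optimal. An extension of MCP matches its exponent up to a factor $O(\log(1/\eta))$ when $\eta\le1/4$ (Theorem 2). The rule that maximizes guaranteed welfare has distortion $O(d^6)$ when $\eta\le d^{-1/3}/14$ (Theorem 3). We do not claim that the latter rule is efficiently computable.

| Error $\eta$ | Lower bound | Upper bound |
|---|---|---|
| $\eta\le(128d)^{-1/2}$ | $\Omega(d^2)$ (inherited) | $O(d^2)$ (Thm. 2) |
| $\eta\le d^{-1/3}/14$ | $\Omega(d^2)$ (inherited) | $O(d^6)$ (Thm. 3) |
| $42\,d^{-1/3}\log\log d\le\eta\le\frac14$ | $d^{\log d}$ (Cor. 1) | $2^{O(\eta^2d\log(1/\eta))}$ (Thm. 2) |
| $14\,d^{-1/3}\log d\le\eta\le\frac14$ | $2^{\Omega(\eta^2d)}$ (Cor. 1) | $2^{O(\eta^2d\log(1/\eta))}$ (Thm. 2) |

*Table 1: Optimal deterministic distortion for large $d$. The lower bounds also hold for $\frac14<\eta\le1$.*

**Further related work.** Linear social choice was introduced by Ge et al. (2024). Ge et al. (2026) study it with few comparison queries per voter and exact embeddings. To our knowledge, no distortion bounds have been published for inexact embeddings, beyond those implied by GKV.

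Other kinds of imperfect side information have been studied. Filos-Ratsikas, Kalantzis, and Voudouris (2025) give the rule predictions of the voters' utilities, and obtain tradeoffs in terms of $m$. Frank and Peters (2026) bound the metric distortion of a protocol that uses a plurality poll, and their bound is continuous in the poll's total variation error.

The closest phenomenon occurs in linear bandits. Du et al. (2020) use exponentially many nearly orthogonal vectors to show that approximately correct features can be uninformative. Lattimore, Szepesvári, and Weisz (2020) show that, for constant target accuracy, errors up to order $d^{-1/2}$ are tolerable, using the support of an optimal design. We borrow both ideas. In their lower bound the learner cannot afford to examine every action. A voting rule sees complete rankings, so we need a single profile under which *every* candidate may be bad. This requires a different construction and leads to a different threshold.

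## 2 Model and Preliminaries

Let $\Delta_d$ be the set of nonnegative vectors in $\mathbb R^d$ with coordinate sum 1. Superscripts on vectors denote coordinates, and $x(J):=\sum_{i\in J}x^i$. Let $\mathrm{TV}(x,y):=\frac12\|x-y\|_1$. For $x,y\in\Delta_d$ and $z\ge0$,

$$|z^\top x-z^\top y|\le\|z\|_\infty\,\mathrm{TV}(x,y).\tag{1}$$

An *instance* consists of a set $V$ of $n$ voters, a finite set $C$ of candidates, a ranking $\succ_v$ of $C$ for each voter, and an estimate $\hat c\in\Delta_d$ for each candidate.

**Definition 1 (Worlds).** Fix $\eta\in[0,1]$. A *world* $E$ for an instance assigns vectors $v_E,c_E\in\Delta_d$ to the voters and candidates, with utilities $u_v^E(c):=v_E^\top c_E$, subject to the following.

- **Accuracy.** $\mathrm{TV}(c_E,\hat c)\le\eta$ for all $c\in C$.
- **Expressiveness.** Each $v_E$ lies in the convex hull of $\{c_E:c\in C\}$.
- **Consistency.** If $c\succ_v c'$, then $u^E_v(c)\ge u^E_v(c')$.

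The last two conditions are those of GKV. We consider only instances that have a world. The welfare of $c$ is $\mathrm{UW}_E(c):=\sum_v u_v^E(c)$, which is at most $n$. A deterministic rule $f$ maps each instance $\mathcal I$ to a candidate, and its distortion is

$$\mathrm D(f):=\sup_{\mathcal I}\ \sup_{E}\ \frac{\max_{c}\mathrm{UW}_E(c)}{\mathrm{UW}_E(f(\mathcal I))}.$$

Let $\mathrm D^*(d,\eta)$ be the infimum of $\mathrm D(f)$ over deterministic rules. It is nondecreasing in $\eta$.

For a lottery $\alpha$ over $C$, write $\alpha_E:=\sum_c\alpha(c)c_E$ and $\hat\alpha:=\sum_c\alpha(c)\hat c$. For any two worlds $E,F$,

$$\mathrm{TV}(\alpha_E,\hat\alpha)\le\eta,\qquad\mathrm{TV}(\alpha_E,\alpha_F)\le2\eta.\tag{2}$$

Since $\Delta_d$ has affine dimension $d-1$, Carathéodory's theorem lets us represent any point in the convex hull of the candidates by a lottery on at most $d$ of them.

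**Special cases.** The case $\eta=0$ is GKV's setting with known embeddings, and $\eta=1$ is their setting with unknown embeddings. Placing $d$ candidates at the standard basis gives unit-sum utilities, so the lower bound of Caragiannis et al. (2017) yields $\mathrm D^*(d,\eta)=\Omega(d^2)$ for every $\eta$.

MCP itself tolerates very little error.

**Example 1.** Let $\frac1{d-1}<\eta<1$. Let $\hat c_0$ be uniform on the first $d-1$ coordinates, and let $\hat c_i=\eta e_i+(1-\eta)e_d$ for $i\in[d-1]$. MCP never shortlists $c_0$. If $c_0$ and all voters are at $\hat c_0$, and all other candidates are at $e_d$, then its winner has welfare zero.

## 3 Large Errors

In Example 1 the ballots point unanimously to the right candidate. Can a rule that makes full use of the ballots always recover? We show that it cannot.

**Theorem 1.** *Let $0<\eta\le1$, and let $h\ge1$ be an integer with*

$$h\le\frac{\eta^2d}{420}\qquad\text{and}\qquad L:=\lceil\log(h+1)\rceil\le\frac{\eta d^{1/3}}{14}.$$

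*Then $\mathrm D^*(d,\eta)\ge2^{h-3}$.*

We place $2^h$ voters on a line, each with a favorite cluster of candidates. Whichever cluster $a$ the rule picks, every voter other than $a$ prefers cluster $a-1$ or cluster $a+1$. We embed all these voters inside those two clusters, and spend half of the error making the two clusters orthogonal to the rest. The other half of the error creates hidden features that explain the top of each ranking. The profile is chosen so that only $O(h)$ hidden features are needed.

### 3.1 Three Ingredients

The estimates come from a code, obtained by the greedy argument of Gilbert (1952).

**Lemma 1.** *Let $\eta\le1$ and $\eta d\ge2380$. For some $k\ge\eta d/70$, there are at least $2^{\eta^2d/420}$ sets of size $k$, all within the first $\lfloor d/2\rfloor$ coordinates, any two of which share at most $\eta k/6$ elements.*

*Proof.* Let $Q:=\lceil33/\eta\rceil\le34/\eta$ and $k:=\lfloor d/(2Q)\rfloor\ge\eta d/68-1\ge\eta d/70$. Put $r:=\eta k/6\ge\eta^2d/420$. By the Chernoff bound, a uniformly random word in $[Q]^k$ agrees with a fixed word in at least $r$ positions with probability at most

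$$\Big(\frac{ek}{Qr}\Big)^r\le\Big(\frac{6e}{33}\Big)^r\le2^{-r}.$$

So we can greedily choose at least $2^r$ words that pairwise agree in fewer than $r$ positions. View each word as a $k$-element subset of $[k]\times[Q]$, which has size at most $d/2$. ∎

The rankings come from a binary tree. (Ebadian et al. (2024) use a related hierarchical profile to lower bound proportional fairness.) Let $X:=\{0,\dots,2^h-1\}$. For distinct $x,y\in X$, let $j(x,y)\in[h]$ be the first position, counting from the most significant, at which their $h$-bit expansions differ. The *tree order* of $x$ ranks $x$ first, and then the other $y\in X$ by decreasing $j(x,y)$. Elements with equal $j(x,y)$ lie on one side of $x$, and are ranked by increasing $|x-y|$.

**Lemma 2.** *Let $x,y\in X\setminus\{b\}$. The tree order of $x$ ranks $y$ above $b$ if and only if $x$ and $y$ lie on the same side of $b$ and $j(x,b)\le j(y,b)$.*

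*Proof.* By symmetry assume $x<b$. Let $I$ be the interval of elements sharing their first $j(x,b)-1$ bits with $b$. Then $y\in I$ exactly when $j(y,b)\ge j(x,b)$. The lower half of $I$ contains $x$, and the upper half contains $b$. The tree order of $x$ lists the lower half first, then the upper half in increasing order, and then everything else. So the elements ranked above $b$ are the elements of $I$ smaller than $b$. ∎

The hidden features must therefore express a comparison between two indices in $[h]$. They have little total mass, so they must do so sparsely. We use the standard prefix encoding of comparisons.

**Lemma 3.** *There are 0/1 vectors $p_1,\dots,p_h,q_1,\dots,q_h$ of dimension less than $2h$, each with at most $L$ ones, such that $p_i^\top q_j$ is $1$ if $i\le j$ and $0$ otherwise.*

*Proof.* Write $0,\dots,h$ with $L$ bits. Index coordinates by the $2^L-1<2h$ binary strings $w$ of length less than $L$. Let $p_i$ indicate those $w$ for which $w0$ is a prefix of $i-1$, and let $q_j$ indicate those for which $w1$ is a prefix of $j$. A common $w$ must be the longest common prefix of $i-1$ and $j$, and one exists exactly when $i-1<j$. ∎

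### 3.2 The Construction

*Proof of Theorem 1.* The hypotheses give $\eta^3d\ge2744L^3$, so $\eta d\ge2380$. Lemma 1 provides sets $S_y$, $y\in X$, of common size

$$k\ge\frac{\eta d}{70}\ge\frac{32L^3}{\eta^2}.\tag{3}$$

At least $d/2\ge4h$ coordinates are unused. On these we place two copies of the vectors of Lemma 3, denoted $p_i^-,q_i^-$ and $p_i^+,q_i^+$, using disjoint coordinates for the two copies. Set $p_0:=0$ and

$$\tau:=\frac{\eta}{2L},\qquad s:=\frac{\eta}{4L^2}.$$

*The instance.* The voters are the elements of $X$, so $n=2^h$. For each $y\in X$ there is a cluster of candidates $(y,0),\dots,(y,h)$, each with estimate uniform on $S_y$. Voter $x$ ranks the clusters as contiguous blocks, in the tree order of $x$. We fix the order within clusters after describing the worlds.

*The worlds.* For each $a\in X$ we define a world $E_a$. Let $A:=\{a-1,a,a+1\}\cap X$. For $y\in X$, let $\mu_y$ be the uniform distribution on

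$$S_y\setminus\bigcup_{z\in A\setminus\{y\}}S_z.$$

At most $\eta k/2$ elements are removed from $S_y$. Hence $\mu_y$ is within total variation distance $\eta/2$ of the estimate for cluster $y$, and

$$\frac1k\le\|\mu_y\|_2^2\le\frac2k,\qquad\mu_z^\top\mu_y=0\quad\text{for }z\in A,\ y\ne z.\tag{4}$$

Using the sign $+$ when $y>a$ and $-$ when $y<a$, embed candidate $(y,i)$ at

$$\begin{cases}\mu_a&\text{if }y=a,\\[2pt](1-s\|p_i\|_1)\,\mu_y+s\,p_i^\pm&\text{if }y=a\pm1,\\[2pt](1-\tau\|q_j\|_1)\,\mu_y+\tau\,q_j^\pm,\ \text{ where }j=j(y,a\pm1),&\text{if }y\notin A.\end{cases}$$

Each of these vectors lies in $\Delta_d$ and is within $\tau L=\eta/2$ of $\mu_y$, so accuracy holds.

Place each voter $x\in A$ at candidate $(x,0)$, that is, at $\mu_x$. For a voter $x\notin A$, let $b\in\{a-1,a+1\}$ be the neighbor of $a$ on the side of $x$, and place $x$ at candidate $(b,j(x,b))$. Every voter coincides with a candidate, so expressiveness holds.

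*Consistency across clusters.* By (4), a voter $x\in A$ has positive utility only for cluster $x$, which it ranks first.

Now let $x\notin A$, with $b$ as above, and consider a cluster $y\ne b$. By (4), only the hidden coordinates contribute to the utility of $x$ for this cluster. If $x$ and $y$ are on opposite sides of $b$, the utility is $0$. If they are on the same side, it is $s\tau\,p_{j(x,b)}^\top q_{j(y,b)}$.

By Lemmas 2 and 3, voter $x$ therefore has utility exactly $s\tau$ for all clusters it ranks above $b$, and utility $0$ for all clusters it ranks below $b$. By (3) and (4), its utility for any member of cluster $b$ is nonnegative and at most

$$\frac2k+Ls^2\le\frac{\eta^2}{16L^3}+\frac{\eta^2}{16L^3}=s\tau.$$

*Consistency within clusters.* For each voter $x$ and cluster $y$ we need one order that is valid in all the worlds $E_a$.

Suppose $y\ne x$. By the preceding step, the utility of $x$ can vary within cluster $y$ only when $a$ is the neighbor of $y$ on the side away from $x$. There is at most one such $a$. We order the cluster by utility in that world if it exists, and arbitrarily otherwise.

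Suppose $y=x$. The utility can vary only when $x=a\pm1$. In both cases the utility for $(x,i)$ is a positive multiple of $1-s\|p_i\|_1$, so we order the cluster by increasing $\|p_i\|_1$.

Breaking any remaining ties arbitrarily gives a single instance for which every $E_a$ is a world.

*Welfare.* Suppose a rule selects a member of cluster $a$. In $E_a$, only voter $a$ has positive utility for it, so its welfare is at most $2/k$. Since $n$ is even, at least $n/2$ voters lie strictly on one side of $a$. Let $b$ be the neighbor of $a$ on that side. Each of these voters has utility at least $(1-sL)/k\ge3/(4k)$ for candidate $(b,0)$. The distortion is therefore at least

$$\frac{(n/2)\cdot3/(4k)}{2/k}=\frac{3n}{16}\ge2^{h-3}.\qquad∎$$

**Corollary 1.** *Let $d\ge 2$ and $\eta\le1$.*

1. *If $\eta\ge14\,d^{-1/3}\log d$, then $\mathrm D^*(d,\eta)\ge2^{\eta^2d/420-4}$.*
2. *If $\eta\ge42\,d^{-1/3}\log\log d$ and $d$ is sufficiently large, then $\mathrm D^*(d,\eta)\ge d^{\log d}$.*

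*Proof.* For the first claim take $h=\lfloor\eta^2d/420\rfloor$. Then $h\ge1$ because $\eta^2d\ge\eta^3d\ge2744$, and $L\le\log(2h)\le\log d$. For the second take $h=\lceil\log^2d\rceil+3$. For large $d$ we have $L\le3\log\log d$ and $h\le\eta^2d/420$. ∎

## 4 Robust Shortlists

Is $\eta^2d$ the right exponent? To nearly match it, we modify MCP in two ways. We maximize over small sets of coordinates, and we add the support of GKV's uniform projection rule.

Let $P$ be the set of coordinates on which some estimate is positive. Let $\pi$ be a lottery on at most $d$ candidates that maximizes $\sum_{i\in P}\ln\hat\pi^i$. Then $\hat\pi^i>0$ for $i\in P$, and as in GKV, first-order optimality gives

$$\sum_{i\in P}\frac{\hat\alpha^i}{\hat\pi^i}\le|P|\le d\qquad\text{for every lottery }\alpha.\tag{5}$$

**Definition 2 (Maximum Subset Plurality).** For $t\in[d]$, let $N_t$ consist of the support of $\pi$ and, for each nonempty $J\subseteq[d]$ with $|J|\le t$, one candidate maximizing $\hat c(J)$. The rule $f_t$ restricts the rankings to $N_t$ and returns a plurality winner.

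Note that $|N_1|\le2d$ and $|N_t|\le2(ed/t)^t$. The next lemma describes the voters who are poorly served by $N_1$: they have no large coordinate, yet they are concentrated on few coordinates.

**Lemma 4.** *Let $0<\eta\le1/4$ and $\theta:=1/(32\eta d)$. Let $E$ be a world, $\alpha$ a lottery, and $z:=\alpha_E$.*

*(a) If $z^\top c_E\le\eta^2$ for all $c\in N_1$, then $\|z\|_\infty\le3\eta$.*

*(b) If $z^\top c_E\le1/(32d)$ for all $c\in N_1$, then $U:=\{i:z^i\ge\theta\}$ satisfies $z(U)\ge\frac12$ and $\hat\alpha(U)\ge\frac12$. In particular, $\|z\|_2^2\ge\theta/2$.*

*Proof.* (a) Let $c\in N_1$ maximize $\hat c^i$. Then $c_E^i\ge\hat c^i-\eta\ge\hat\alpha^i-\eta\ge z^i-2\eta$. If $z^i>3\eta$, this gives $z^\top c_E>3\eta^2$, a contradiction.

(b) Let $w^i:=\min(z^i,\hat\alpha^i)$ for $i\notin U$, and $w^i:=0$ for $i\in U$. Then $w\le z$ and $\|w\|_\infty\le\theta$, so (1) and (2) give

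$$w^\top\hat\pi\le z^\top\pi_E+\theta\eta\le\frac1{16d}.$$

Also $w\le\hat\alpha$, so $w$ is supported on $P$. By Cauchy–Schwarz and (5),

$$\|w\|_1^2\le\Big(\sum_{i\in P}\frac{w^i}{\hat\pi^i}\Big)\,w^\top\hat\pi\le\frac1{16}.$$

The sum of $\min(z^i,\hat\alpha^i)$ over all $i$ is at least $1-\eta\ge3/4$. Coordinates outside $U$ contribute at most $1/4$, so those in $U$ contribute at least $1/2$. ∎

**Theorem 2.** *Let $0<\eta\le1/4$ and $t:=\min\{d,\lceil128\eta^2d\rceil\}$. Then*

$$\mathrm D(f_t)\le64d\,(ed/t)^t\le O(d^2)\cdot2^{O(\eta^2d\log(1/\eta))}.$$

*Proof.* Fix a world $E$. We claim that every voter $v$ has utility at least $1/(32d)$ for some member of $N_t$. If no member of $N_1$ suffices, write $v_E=\alpha_E$ and take $U$ from Lemma 4(b). Then $|U|\le1/\theta=32\eta d$.

Let $J$ consist of the $\min(t,|U|)$ coordinates of $U$ on which $\hat\alpha$ is largest. If $J=U$, then $\hat\alpha(J)\ge1/2\ge2\eta$. Otherwise $t<d$, so $t\ge128\eta^2d$ and $\hat\alpha(J)\ge t/(2|U|)\ge2\eta$. The candidate $c$ shortlisted for $J$ thus has $\hat c(J)\ge2\eta$, and so $c_E(J)\ge\eta$. Hence $u_v^E(c)\ge\theta\eta=1/(32d)$, proving the claim.

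The winner is the favorite in $N_t$ of at least $n/|N_t|$ voters. Its welfare is therefore at least $n/(32d|N_t|)$, which gives the first inequality. For the second, note that either $t=1$ or $\eta^2d\le t\le256\eta^2d$. ∎

## 5 Small Errors

The bound of Theorem 2 starts to deteriorate near $\eta=d^{-1/2}$, while Theorem 1 applies only from about $d^{-1/3}$. What happens in between? Shortlists chosen before the vote cannot stay small.

**Observation 1.** *Let $\eta d\ge2380$. A rule that always selects from a set of fewer than $2^{\eta^2d/420}$ candidates, determined by the estimates alone, has infinite distortion.*

*Proof.* Take one candidate for each set in Lemma 1, with estimate uniform on that set. Some candidate $c$ is not shortlisted. Place $c$ and all voters at $\hat c$, and make each other candidate uniform on the part of its set outside the support of $\hat c$. Under any rankings consistent with this embedding, the winner has welfare zero. ∎

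Nevertheless, polynomial distortion is attainable up to order $d^{-1/3}$.

**Definition 3 (Guaranteed Welfare Rule).** The rule $f_{\mathrm{GW}}$ returns a candidate $c$ maximizing $\inf_E\mathrm{UW}_E(c)$. We denote this maximum by $\omega$.

**Theorem 3.** *If $\eta\le d^{-1/3}/14$, then $\omega=\Omega(n/d^6)$ on every instance. As a consequence, $\mathrm D(f_{\mathrm{GW}})=O(d^6)$.*

Lemma 4 explains the exponent $1/3$. A voter poorly served by $N_1$ has utility $\Omega(1/(\eta d))$ for some candidate, while embedding errors shift that voter's utilities by only $O(\eta^2)$. When $\eta^3d$ is small, the errors are too weak to account for the top of the ranking.

To exploit this, we show that a small $\omega$ yields three worlds that cannot all be consistent with one profile. Say that a voter is *$\lambda$-unserved* by $N\subseteq C$ in a world if its utility for every member of $N$ is less than $\lambda$.

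**Lemma 5.** *Let $T\subseteq V$ and $N\subseteq C$ be nonempty. If $\omega<\lambda|T|/(2|N|)$, then in some world at least $|T|/(2|N|)$ voters of $T$ are $\lambda$-unserved by $N$.*

*Proof.* Some $c\in N$ is the favorite in $N$ of a set $T'\subseteq T$ of at least $|T|/|N|$ voters. By the definition of $\omega$, some world has $\mathrm{UW}_E(c)<\lambda|T'|/2$. In this world at least half of $T'$ have utility less than $\lambda$ for $c$, and hence for all of $N$. ∎

*Proof of Theorem 3.* Increasing $\eta$ can only decrease $\omega$, so take $\eta=d^{-1/3}/14$. Then

$$\frac\theta2=\frac{2744}{64}\,\eta^2>42\eta^2.$$

We may assume that $d$ is large enough that $\eta^2\ge1/d$, since for bounded $d$ the proof of Theorem 2 gives $\omega=\Omega(n)$. Suppose for contradiction that

$$\omega<\frac{\eta^3n}{144\,d^5}=\frac{n}{144\cdot2744\,d^6}.\tag{6}$$

We apply Lemma 5 three times, with thresholds

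$$\lambda_1:=\frac1{32d},\qquad\lambda_2:=\frac1{2d^2},\qquad\lambda_3:=\frac{\eta^3}{d}.$$

All three are at most $\eta^2$. By Lemma 4(a), a voter unserved by $N_1$ at any of these thresholds has all coordinates at most $3\eta$ in that world.

*The first world.* Since $\omega<\lambda_1n/(4d)$, there are a world $E$ and a set $T_1$ of at least $n/(4d)$ voters who are $\lambda_1$-unserved by $N_1$ in $E$.

Let $z$ be the point of least Euclidean norm in the convex hull of $\{v_E:v\in T_1\}$. By convexity, $z$ satisfies the hypothesis of Lemma 4(b). By minimality, $v_E^\top z\ge\|z\|_2^2>42\eta^2$ for every $v\in T_1$. Represent $z$ in $E$ by a lottery on a set $M_1$ of at most $d$ candidates. Then

$$\max_{c\in M_1}u^E_v(c)>42\eta^2\qquad\text{for all }v\in T_1.\tag{7}$$

*The second world.* We have $|N_1\cup M_1|\le3d$ and $\omega<\lambda_2n/(24d^2)$. So there are a world $F$ and a set $T_2\subseteq T_1$ of at least $n/(24d^2)$ voters who are $\lambda_2$-unserved by $N_1\cup M_1$ in $F$.

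For each coordinate $i$, choose a voter $r\in T_2$ maximizing $r_F^i$. Let $R$ be the set of these at most $d$ representatives. We claim that for all $v\in T_2$ and $b\in C$,

$$u_v^F(b)\ge\frac1{2d}\quad\Longrightarrow\quad u_r^E(b)>42\eta^2\ \text{ for some }r\in R.\tag{8}$$

Indeed, some coordinate $i$ has $v_F^ib_F^i\ge\lambda_2$, so the representative $r$ for $i$ has $u_r^F(b)\ge\lambda_2$. This exceeds the utility of $r$ in $F$ for every member of $M_1$. Thus $r$ ranks $b$ above all of $M_1$, and (7) gives the claim.

For each $r\in R$, represent its vector $r_E$ in the *first* world by a lottery on at most $d$ candidates. Let $M_2$ be the union of the supports of these lotteries, so that $|M_2|\le d^2$.

*The third world.* We have $|N_1\cup M_2|\le3d^2$, and (6) gives $\omega<\lambda_3|T_2|/(6d^2)$. So there are a world $G$ and a voter $v\in T_2$ who is $\lambda_3$-unserved by $N_1\cup M_2$ in $G$.

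Write $v_G=\alpha_G$ for a lottery $\alpha$ on at most $d$ candidates. Call $b$ *heavy* if $\alpha(b)\ge\eta/d$. The candidates that are not heavy have total probability at most $\eta$.

Let $b$ be heavy. Then $b_G\le(d/\eta)v_G$ coordinatewise, so $b_G^\top c_G<\eta^2$ for all $c\in N_1\cup M_2$. Lemma 4(a) gives $\|b_G\|_\infty\le3\eta$. Now take any $r\in R$, and let $\rho$ be its lottery on $M_2$, so that $\rho_E=r_E$ and $\|\rho_E\|_\infty\le3\eta$. Applying (1) and (2) twice,

$$u^E_r(b)=\rho_E^\top b_E\le\rho_E^\top b_G+6\eta^2\le\rho_G^\top b_G+12\eta^2<13\eta^2.$$

Comparing with (8), we conclude that

$$u_v^F(b)<\frac1{2d}\qquad\text{for every heavy }b.\tag{9}$$

*The contradiction.* We estimate $v_F^\top v_G$ in two ways. Both vectors have all coordinates at most $3\eta$. Using (1) and (2), and then (9) for the heavy candidates,

$$v_F^\top v_G=v_F^\top\alpha_G\le v_F^\top\alpha_F+6\eta^2\le\frac1{2d}+3\eta^2+6\eta^2\le10\eta^2.\tag{10}$$

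On the other hand, $\lambda_3\le1/(32d)$, so Lemma 4(b) gives

$$\sum_b\alpha(b)\,u_v^G(b)=\|v_G\|_2^2>42\eta^2.$$

Candidates that are not heavy contribute at most $3\eta^2$. Hence some heavy $b^*$ has $u_v^G(b^*)>39\eta^2$.

Write $v_F=\beta_F$ for a lottery $\beta$. Let $B:=\{c:u_v^F(c)<1/(2d)\}$ and $y:=\sum_{c\in B}\beta(c)c_F$. Since $0\le y\le v_F$ and $\|y\|_1=\beta(B)$,

$$\frac{\beta(B)^2}{d}\le\|y\|_2^2\le v_F^\top y\le\frac{\beta(B)}{2d}.$$

Thus $\beta(B)\le1/2$. By (9), voter $v$ ranks every $c\notin B$ above $b^*$, so $u_v^G(c)>39\eta^2$ for all such $c$. Therefore

$$v_G^\top v_F=v_G^\top\beta_F\ge v_G^\top\beta_G-6\eta^2\ge\frac{39}{2}\eta^2-6\eta^2>10\eta^2,$$

contradicting (10). So (6) is false, and the distortion bound follows because no candidate has welfare above $n$. ∎

## 6 Conclusion

In $\ell^1$-normalized linear social choice, deterministic rules can keep distortion polynomial under worst-case embedding errors up to $d^{-1/3}/14$, and cannot do so at errors $O(\log\log d)$ times larger. From $14\,d^{-1/3}\log d$ up to $1/4$, the logarithm of the optimal distortion is $\eta^2d$ up to a factor $O(\log(1/\eta))$. Beyond the threshold, a polynomial guarantee in terms of $d$ alone requires randomization.

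Several questions remain. We do not know whether a polynomial-time rule attains polynomial distortion throughout the range of Theorem 3, or whether its $O(d^6)$ bound can be reduced to $O(d^2)$. The factor $\log\log d$ in the threshold and the factor $\log(1/\eta)$ in the exponent are also open, as is the corresponding threshold under $\ell^2$ normalization.
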